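\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Arbitrarily weak designed inputs can wire a slowly learning oscillator network with strong Hebbian enhancement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Kuramoto network whose couplings start at zero and obey a Hebbian rule. Simulations and a two-oscillator estimate have suggested that such a network cannot wire itself when learning is slow. We prove that this obstruction is not robust once the learning enhancement factor $\alpha$ is a sufficiently large constant. For any bounded, continuous, positive frequency density, a suitably designed input wires all but a prescribed small fraction of the oscillators into anti-phase clusters. These encode any desired binary pattern and persist forever after the input ends. The amplitude of the input can be made arbitrarily small if learning is slow enough and the network is large enough. Macroscopic wiring under such vanishing inputs is possible above a critical value of $\alpha$ and impossible below it, and this value lies between two universal multiples of Kuramoto's critical coupling. The mechanism is a cascade of mergers between clusters of unequal size. For two populations of sufficiently unequal sizes, each with a single frequency, and large $\alpha$, no input is needed: at every small learning rate, the network wires itself completely from an open set of states with arbitrarily weak couplings.
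\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In a developing nervous system, activity and connectivity shape one another. Neurons must be coupled in order to synchronize, while by Hebb's postulate \cite{Hebb} they must be active together in order to become coupled. A network with no connections has to break this circle. A related question arises in models of kindling, where a temporary stimulus leaves a plastic network permanently synchronized \cite{Tass}. In both cases one would like to know how much outside help is needed.

Seliger, Young and Tsimring \cite{Seliger} added a Hebbian rule to the Kuramoto model \cite{Kuramoto}. Their model has a learning rate $\epsilon$ and an enhancement factor $\alpha$, which is the largest attainable coupling. They stored binary patterns by forcing strong enough to entrain each oscillator. From the motion of a single oscillator next to a cluster, they concluded that clusters do not grow when $\epsilon$ is small. Niyogi and English \cite{NE} started the same model from zero couplings and called the resulting process self-development. For Gaussian frequencies of width $\sigma$, they estimated the fraction of pairs that become wired as $\mathrm{erf}[\epsilon\alpha/(2\sigma K_c)]$, where $K_c$ is Kuramoto's critical coupling. This estimate and their simulations led them to predict that slow learning rules out self-development.

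Later rigorous work has treated synchronization from suitable initial data \cite{HaNohPark}, the stability of equilibria \cite{Gushchin,Bronski}, and the existence and stability of states with several frequency clusters \cite{Berner,Feketa}. Large heterogeneous networks have been studied through simulations and reduced models, which average the couplings over rows \cite{Cestnik} or over pairs of clusters \cite{Fialkowski}. In particular, Fialkowski \emph{et al.} \cite{Fialkowski} observed clusters merging as the coupling is raised at a fixed learning rate. They also noted that the full network loses two-cluster states earlier than their reduction predicts. To our knowledge, no earlier result decides whether macroscopic wiring can be reached from zero couplings, without strong forcing, as $\epsilon\to0$ at fixed $\alpha$.

We show that it can, if $\alpha$ is large enough. An input of amplitude $\delta$ can directly entrain only a fraction of order $\delta$ of the oscillators to any one frequency. Nevertheless, for every $\delta>0$, such an input can wire almost all of a large, slowly learning network. We also prove a converse for small $\alpha$, valid for all times and all initial phases. Our inputs are tailored to the individual oscillators and to their initial phases, and they act for a long time. The results therefore describe which states can be reached. They do not assert that a typical unforced Gaussian network develops.

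Section \ref{sec:model} gives the model and the results. Section \ref{sec:weak} treats small $\alpha$. In Sec.~\ref{sec:merge} we prove that two clusters can merge without input, however slow the learning. In Sec.~\ref{sec:self} we chain such mergers together, and Sec.~\ref{sec:conclusion} concludes.

\section{The Model}
\label{sec:model}

The phases and the symmetric couplings of $N$ oscillators obey
\begin{align}
\dot\phi_i&=\omega_i+h_i(t)+\frac1N\sum_{j=1}^N K_{ij}\sin(\phi_j-\phi_i),\label{eq:phase}\\
\dot K_{ij}&=\epsilon\,[\alpha\cos(\phi_i-\phi_j)-K_{ij}],\label{eq:learn}
\end{align}
with $\alpha,\epsilon>0$. The input $h$ is piecewise continuous, and its \emph{amplitude} is $\sup_{i,t}|h_i(t)|$. The model of Ref.~\cite{NE} is the case $h=0$. We call the network \emph{blank} if $K(0)=0$. In that case
\begin{equation}\label{eq:memory}
K_{ij}(t)=\alpha\epsilon\int_0^t e^{-\epsilon(t-t')}\cos[\phi_i(t')-\phi_j(t')]\,dt',
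\end{equation}
so $|K_{ij}|\le\alpha$. For any signs $\xi_i=\pm1$, the equations are invariant under the \emph{flip} that adds $\pi$ to each $\phi_i$ with $\xi_i=-1$ and replaces $K_{ij}$ by $\xi_i\xi_jK_{ij}$.

Let $g$ be a bounded continuous probability density, and put $K_c=2/(\pi\sup g)$. We write $\kappa$ for the largest difference between the empirical distribution function of the $\omega_i$ and the distribution function of $g$. Small $\kappa$ forces large $N$. For independent samples from $g$, $\kappa\to0$ almost surely as $N\to\infty$.

\begin{theorem}\label{thm:main}
Suppose that $g$ is everywhere positive, and let $0<\zeta<1$. There is $\alpha_0(g,\zeta)$ such that, for all $\alpha\ge\alpha_0$ and $\delta>0$, there are $\epsilon_0,\kappa_0>0$ with the following property. Take a blank network with $\epsilon\le\epsilon_0$ and $\kappa\le\kappa_0$, any initial phases, and any pattern $\xi\in\{\pm1\}^N$. Then some input of amplitude at most $\delta$, vanishing after a finite time $T$, yields
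\[
\xi_i\xi_jK_{ij}(t)\ge(1-\zeta)\alpha,\qquad \xi_i\xi_j\cos[\phi_i(t)-\phi_j(t)]\ge1-\zeta
\]
for all $t\ge T$ and all $i,j$ in a fixed set of at least $(1-\zeta)N$ oscillators. This remains true if the learning rate is changed after time $T$.
\end{theorem}

The essential point is that $\alpha_0$ does not depend on $\delta$, $\epsilon$ or $N$. To locate the onset of this behavior, define
\begin{equation}\label{eq:S}
S(\alpha)=\lim_{\delta\to0}\ \limsup_{\epsilon\to0}\ \lim_{\kappa_0\to0}\ \sup\ \frac1{\alpha^2N^2}\sum_{i,j}K_{ij}(t)^2 .
\end{equation}
The supremum runs over blank networks with $\kappa\le\kappa_0$, initial phases, inputs of amplitude at most $\delta$, and times $t$. Thus $S(\alpha)>0$ means that macroscopic wiring is possible with vanishing input and vanishing learning rate.

\begin{theorem}\label{thm:threshold}
There is a universal constant $C_*$ such that every bounded continuous density has a critical value $\alpha_*\in[K_c/4,\,C_*K_c]$, with $S(\alpha)=0$ for $\alpha<\alpha_*$ and $S(\alpha)>0$ for $\alpha>\alpha_*$. Moreover, let $\alpha<K_c/4$ and $\delta>0$, and let $\epsilon$ and $\kappa$ be sufficiently small. Then every blank network with input of amplitude at most $\delta$ satisfies
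\begin{equation}\label{eq:nogo}
\frac1N\sum_jK_{ij}(t)^2\le\frac{2\alpha\delta}{1-4\alpha/K_c}\qquad\text{for all $i$ and all $t\ge0$.}
\end{equation}
\end{theorem}

For two populations the input can be removed altogether.

\begin{theorem}\label{thm:free}
For every sufficiently large $\rho$ there is $d_0>0$ with the following property. Let $h=0$, and let the network consist of $n_A\ge2$ oscillators of one frequency and $\rho n_A$ of another. Suppose that the two frequencies differ by $d\alpha$, where $0<d\le d_0$, and that $\epsilon/\alpha$ is small enough in terms of $\rho$ and $d$. Then every neighborhood of the set of blank states contains a nonempty open set of initial states whose solutions converge to a phase-locked state with all $K_{ij}\ge\alpha\cos2d$.
\end{theorem}

We will often consider a group of $n$ oscillators in isolation. After rescaling the couplings and time, it obeys Eqs.~\eqref{eq:phase} and \eqref{eq:learn} with $\alpha=1$ and $N=n$. We then call it \emph{normalized}. The next lemma combines standard diameter and gradient arguments; compare Refs.~\cite{HaNohPark,Bronski,HaRyoo}.

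\begin{lemma}\label{lem:lock}
Consider a normalized group without input, whose frequencies have mean $\Omega$ and lie in an interval of length $\Delta<1/2$. It has a locked state $\phi_i=\psi_i+\Omega t$, $K_{ij}=\cos(\psi_i-\psi_j)$, with $\sum\psi_i=0$ and $|\psi_i-\psi_j|\le\pi\Delta/2$.

Suppose that at some time the phases lie in an arc of length $D<\pi/2$ and all $K_{ij}\ge k_0$, where $k_0\le\cos D$ and $k_0\sin D>\Delta$. Then these two properties persist, and the solution converges to the locked state up to a common rotation. Persistence also holds if $\epsilon$ and the frequencies vary in time, with spread at most $\Delta$.
\end{lemma}

\begin{proof}
Let $\phi_i$ and $\phi_l$ be the largest and smallest phases. Since $\sin x+\sin y\ge\sin(x+y)$ for $x,y\in[0,\pi/2]$,
\[
\dot\phi_i-\dot\phi_l\le\Delta-(\min K)\sin(\phi_i-\phi_l).
\]
Together with Eq.~\eqref{eq:learn}, this proves persistence. In the frame rotating at $\Omega$ the solution is then bounded, and
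\[
-\sum_i(\omega_i-\Omega)\phi_i+\frac1{4n}\sum_{i,j}\left[K_{ij}^2-2K_{ij}\cos(\phi_i-\phi_j)\right]
\]
decreases strictly except at equilibria. Every limit point is therefore an equilibrium. Its diameter $D'\le D$ satisfies $\sin D'\cos D'\le\Delta<\sin D\cos D$, so $D'\le\frac12\arcsin2\Delta$. This is less than $\pi/4$ and at most $\pi\Delta/2$.

Equilibria solve $\omega_i-\Omega=(2n)^{-1}\sum_j\sin2(\psi_i-\psi_j)$. Two solutions of diameter less than $\pi/4$ differ by a constant, as one sees by subtracting their equations at an index where their difference is largest. This gives convergence. Existence follows by taking $D=\pi/4$ and $k_0=\cos D$.
\end{proof}

\section{Weak Enhancement}
\label{sec:weak}

Oscillators that feel weak forces have nearly orthogonal trajectories, and so they learn only weak couplings. We first make this precise. Let $\epsilon<1$ and $\lambda=\sqrt\epsilon$. Extend the phases to negative times by free rotation, and put
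\[
F_j=\dot\phi_j-\omega_j,\qquad \|f\|_t^2=\lambda\int_{-\infty}^te^{-\lambda(t-t')}|f(t')|^2\,dt'.
\]

\begin{lemma}\label{lem:bessel}
In a blank network, suppose that $\|F_j\|_t\le q$ for all $j$ in a set $U$ and all $t\le t_1$. Put
\[
\mathcal B=\left[(q+\lambda/2)^2+q^2\right]\left(\frac{\pi\sup g}{q}+\frac{2\kappa}{q^2}\right).
\]
Then, for all $t\le t_1$, all constants $c_j$, and every oscillator $i$,
\begin{equation}\label{eq:bessel}
\Big\|\frac1N\sum_{j\in U}c_je^{i\phi_j}\Big\|_t^2\le\frac{\mathcal B}N\sum_{j\in U}|c_j|^2,\qquad
\frac1N\sum_{j\in U}K_{ij}(t)^2\le\alpha^2\mathcal B .
\end{equation}
\end{lemma}

\begin{proof}
On $(-\infty,t]$, the function $y_j(t')=\sqrt\lambda\,e^{-\lambda(t-t')/2}e^{i\phi_j(t')}$ satisfies
\[
\dot y_j+(q-i\omega_j)y_j=f_j:=(q+\lambda/2+iF_j)y_j,\qquad \|f_j\|_{L^2}^2\le(q+\lambda/2)^2+q^2 .
\]
Extend $f_j$ by zero. On $(-\infty,t]$, $y_j$ is obtained from $f_j$ by the Fourier multiplier $[q+i(\nu-\omega_j)]^{-1}$. Integration by parts against the empirical distribution gives
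\[
\frac1N\sum_j\frac1{q^2+(\nu-\omega_j)^2}\le\frac{\pi\sup g}q+\frac{2\kappa}{q^2}.
\]
The first inequality now follows from Cauchy--Schwarz and Plancherel's theorem.

By duality, $N^{-1}\sum_{j\in U}|\langle f,e^{i\phi_j}\rangle_t|^2\le\mathcal B\|f\|_t^2$. Take $f=e^{i\phi_i}$ for positive times and $f=0$ otherwise. This gives the second inequality with the rate $\epsilon$ in Eq.~\eqref{eq:memory} replaced by $\lambda$. Finally,
\[
\epsilon e^{-\epsilon\tau}=\frac\epsilon\lambda\,\lambda e^{-\lambda\tau}+\Big(1-\frac\epsilon\lambda\Big)\int_0^\tau\epsilon e^{-\epsilon r}\,\lambda e^{-\lambda(\tau-r)}\,dr .
\]
Thus the average at rate $\epsilon$ is a convex combination of present and past averages at rate $\lambda$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:nogo}]
Take $q=2\delta/(1-4\alpha/K_c)$, and let $U$ be the whole network. The norms $\|F_i\|_t$ are continuous in $t$ and vanish at $t=0$. Suppose that none has exceeded $q$ up to time $t$. Using $|K_{ij}(t')-K_{ij}(t)|\le2\alpha\epsilon(t-t')$ and both parts of Eq.~\eqref{eq:bessel}, we get
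\[
\|F_i\|_t\le\delta+\alpha\mathcal B+3\alpha\epsilon/\lambda .
\]
As $\epsilon,\kappa\to0$, the right side tends to $\delta+4\alpha q/K_c=q-\delta$. So for small $\epsilon$ and $\kappa$ the value $q$ is never reached. Then Eq.~\eqref{eq:bessel} holds for all time, with $\alpha\mathcal B\le q$.
\end{proof}

\section{Cluster Merging}
\label{sec:merge}

Consider a normalized network without input, divided into groups $A$ and $B$, with $|A|\ge2$ and $|B|=\rho|A|$. Suppose that each group $C\in\{A,B\}$, when decoupled from the other, has a locked state with frequency $\Omega_C$ and phases $\psi_i$ of mean zero. Put $d=\Omega_A-\Omega_B$. A \emph{split state} has both groups in these locked states, at any relative phase, and zero couplings between them. From now on $\|\cdot\|$ is the maximum norm.

\begin{proposition}\label{prop:merge}
For every $\Lambda\ge1$ and every sufficiently large $\rho_0$ there is $d_0>0$ with the following property. Suppose that
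\[
\rho_0\le\rho\le2\rho_0,\qquad 0<d\le d_0,\qquad p:=\|\psi\|\le\Lambda d .
\]
Then, for every $\eta>0$ and all sufficiently small $\epsilon$, some solution starts within $\rho\eta$ of a split state and converges to the locked state of $A\cup B$. None of the constants depends on the number of oscillators.
\end{proposition}

The mechanism is as follows. Suppose that some members of $A$ are weakly attracted by $B$ and others are weakly repelled. As $B$ rotates past, $A$ deforms slightly. Each member is displaced in the direction that reinforces its own coupling to $B$. When $B$ is much larger than $A$, reinforcement beats decay. Both are proportional to $\epsilon$, so slow learning does not change the balance. The effect is absent if $A$ is a single oscillator, or if all couplings between the groups are replaced by their mean.

For $i\in C$ write $\phi_i=\Phi_C+\psi_i+x_i$, where $x$ has mean zero on each group, and let $\chi=\Phi_A-\Phi_B$. Within a group write $K_{il}=\cos(\psi_i-\psi_l)+Y_{il}$. Between the groups write
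\[
K_{ij}=k+v_i+w_{ij}\qquad(i\in A,\ j\in B),
\]
where $v$ and each row of $w$ have mean zero. Let $V,W,X,M$ be the maxima, up to the present time, of $\|v\|$, $\|w\|$, $\|x\|$ and $|k|+\|v\|+\|w\|$. Put
\[
a=\frac1{1+\rho},\qquad b=\rho a,\qquad v_*=\sqrt{10d/\rho},\qquad s=\epsilon t .
\]
We call $s$ the slow time; dots always denote $d/dt$. Constants in $O(\cdot)$ depend only on $\Lambda$, while those in $O_\rho(\cdot)$ may also depend on $\rho_0$. We choose $\rho_0$ large, then $d_0$ small, and $\epsilon$ last. We may assume $\eta\le v_*/2$.

We use the initial states
\begin{equation}\label{eq:family}
v=u,\quad \chi=\chi_0,\quad k=0,\quad w=0,\quad Y=0,\quad x|_A=-\rho u\sin\chi_0,\quad x|_B=0,
\end{equation}
where $\chi_0\in\mathbb R$, and $u$ has mean zero and $\|u\|\le\eta$.

\begin{proof}[Proof of Proposition \ref{prop:merge}]
\emph{Step 1: reduced equations.} The estimates of this step hold as long as $V\le4v_*$ and $|k|\le d^{1/3}$. Assume provisionally that $W\le v_*$ and $X\le d^{1/4}$. The learning rule gives $Y=O(X(p+X))$. Expand Eq.~\eqref{eq:phase} and subtract the group means. With $\bar w_j$ the mean of column $j$ of $w$,
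\begin{equation}\label{eq:x}
\dot x_i=-ax_i-bv_i\sin\chi+R_i\quad(i\in A),\qquad
\dot x_j=-bx_j+a\bar w_j\sin\chi+R_j\quad(j\in B),
\end{equation}
where $R=O\big((p+X)M+X(d+X^2)\big)$. Apply variation of constants and absorb the small multiples of $X$. This gives
\begin{equation}\label{eq:X}
X\le2\rho V+W+O_\rho(pM)=O_\rho(\sqrt d).
\end{equation}
Consequently $R=O_\rho(E)$, where
\[
E=d^{1/3}(V+W)+p(M+\epsilon)=O_\rho(d^{5/6}).
\]

Let $e_{ij}=\psi_i-\psi_j+x_i-x_j$, and let $\langle\cdot\rangle$ denote the mean over $A\times B$. Internal forces cancel in each group mean, so
\begin{equation}\label{eq:chiexact}
\dot\chi=d-\langle K_{ij}\sin(\chi+e_{ij})\rangle,\qquad |\dot\chi-d|\le M .
\end{equation}
Also $\dot v=\epsilon\,O(p+X+V)$. The derivative of $v_i\sin\chi$ is therefore $O_\rho(E)$, and Eqs.~\eqref{eq:family} and \eqref{eq:x} give
\begin{equation}\label{eq:track}
x_i=-\rho v_i\sin\chi+O_\rho(E)\quad(i\in A),\qquad |x_j|\le W/\rho+O_\rho(E)\quad(j\in B).
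\end{equation}

In the learning rule we now use
\[
\cos(\chi+e_{ij})=\cos(\chi+\psi_i-\psi_j)-(x_i-x_j)\sin\chi+O(X(p+X)).
\]
Taking means, we obtain constants $c,c_i,c_{ij}$ of modulus at most $4p$ such that
\begin{align}
dv_i/ds&=(\rho\sin^2\chi-1)v_i+\mathrm{Re}(c_ie^{i\chi})+O_\rho(E),\label{eq:v}\\
dw_{ij}/ds&=-w_{ij}+x_j\sin\chi+\mathrm{Re}(c_{ij}e^{i\chi})+O_\rho(E),\label{eq:w}\\
dk/ds&=\cos\chi-k+\mathrm{Re}(c\,e^{i\chi})+O_\rho(E).\label{eq:k}
\end{align}
Equations \eqref{eq:track} and \eqref{eq:w} give $W\le W/\rho+O_\rho(d^{5/6})$, so $W=O_\rho(d^{5/6})$. This and Eq.~\eqref{eq:X} improve both provisional bounds, which therefore hold throughout. Note also that $dv/ds=O_\rho(\sqrt d)$.

Finally, expand Eq.~\eqref{eq:chiexact} to first order in $e_{ij}$. The remainder is $O(M(p+X)^2)=O_\rho(d^{4/3})$. Since $\langle e_{ij}\rangle=0$, Eq.~\eqref{eq:track} yields
\begin{equation}\label{eq:chi}
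\dot\chi=d-k\sin\chi+Q\sin\chi\cos\chi+O_\rho(d^{4/3}),\qquad Q=\rho\langle v_i^2\rangle\le160\,d .
\end{equation}

\emph{Step 2: if $|k|$ reaches $2d$ while $V\le3v_*$, the groups merge.} Flipping $A$ preserves the family \eqref{eq:family}, so we may assume $k=2d$ at the first such time. There $dk/ds\ge0$, and Eq.~\eqref{eq:k} gives $\cos\chi\ge-O_\rho(\sqrt d)$.

Let $\gamma=10^{-3}$. While $k\ge3d/2$, Eq.~\eqref{eq:chi} gives $\dot\chi\le-d/4$ within $\gamma$ of $\pi/2$, and $\dot\chi\ge d/4$ within $\gamma$ of $-\pi/2$. Hence, modulo $2\pi$, $\chi$ enters the interval $|\chi|\le\pi/2-\gamma$ in a time $O(1/d)$. During this time $k$ changes by only $O(\epsilon/d)$. Afterwards $\chi$ stays in that interval and $dk/ds\ge\gamma/2$. So $k$ reaches $d^{1/3}$ after a slow time $O(d^{1/3})$. Meanwhile $v$ changes by $O_\rho(d^{5/6})$, so Step 1 remains valid.

At that moment all couplings are at least $d^{1/3}/2$, and the phases lie in an arc of length $\pi/2-\gamma/2$. The frequencies have spread at most $d+4p$. Lemma \ref{lem:lock} gives convergence to the locked state.

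\emph{Step 3: growth.} Let $\|u\|=\eta$. We claim that, as long as $|k|\le2d$ and $V\le3v_*$, we have $\|v\|\ge V/2$ and $V$ grows at least exponentially in $s$.

Divide slow time into windows of length $\tau=\rho^{-2}$. By Eq.~\eqref{eq:chi}, $|\dot\chi-d|\le92d|\sin\chi|+d/2$. Therefore
\[
\frac d{dt}(\sin\chi\cos\chi)=\dot\chi\,(1-2\sin^2\chi)\ge\frac d4-C d\sin^2\chi
\]
for an absolute constant $C$. If $\epsilon\le d\tau/8$, integration over a window gives
\begin{equation}\label{eq:sin}
\int\sin^2\chi\,ds\ge c_0\tau,
\end{equation}
with an absolute constant $c_0>0$.

Assume provisionally that $W\le V$, and that $|k|\le V$ as long as $V\le d/\sqrt\rho$. Take $\epsilon\le\tau\eta d^2$. Then $M=O(\sqrt\rho\,V)$, and the terms $O_\rho(E)$ are at most $V$. Over any part of a window,
\begin{equation}\label{eq:osc}
p\,\Big|\int e^{i\chi}ds\Big|=O(\sqrt\rho\,\tau V),
\end{equation}
where $V$ is evaluated at the upper limit. Indeed, where $V\ge d/\sqrt\rho$ we have $p\le\Lambda\sqrt\rho\,V$. Where $V\le d/\sqrt\rho$ we have $M\le3V$, and we integrate $e^{i\chi}=e^{i\chi}\dot\chi/d+O(V/d)$.

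In the latter range we also need the integral of $\cos\chi$ without the factor $p$. There $|k|\le d/2$ and $X=O(\rho V)$, so Eq.~\eqref{eq:chiexact} gives
\[
\dot\chi=d-k\sin\chi+O(\sqrt\rho\,dV).
\]
The function $H=\int_0^{\sin\chi}(d-ky)^{-1}dy$ then satisfies
\begin{equation}\label{eq:H}
|H|\le2/d,\qquad \dot H=\cos\chi+O(\sqrt\rho\,V)+O(\epsilon/d^2).
\end{equation}
Hence $\int\cos\chi\,ds=O(\sqrt\rho\,\tau V)$ over any part of a window in this range.

In a window starting at $s_1$, Eq.~\eqref{eq:v} now gives
\begin{equation}\label{eq:window}
v(s)=v(s_1)+\rho\int_{s_1}^s v\sin^2\chi\,ds'+O(\sqrt\rho\,\tau V).
\end{equation}
By Eqs.~\eqref{eq:w} and \eqref{eq:k}, $w$ changes by $O(\sqrt\rho\,\tau V)$, and so does $k$ while $V\le d/\sqrt\rho$.

Suppose that $\|v(s_1)\|\ge\frac34V(s_1)$, as is true for $s_1=0$. Equation \eqref{eq:window} gives $\|v(s)-v(s_1)\|\le2V/\rho$. So throughout the window $V\le\frac43\|v(s_1)\|$ and $\|v\|\ge V/2$. Replace $v$ by $v(s_1)$ in the integral, at a cost $O(\tau V)$, and use Eq.~\eqref{eq:sin}. For large $\rho_0$,
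\[
\|v(s_1+\tau)\|\ge\big[1+c_0\rho\tau-O(\sqrt\rho\,\tau)\big]\|v(s_1)\|\ge\Big(1+\frac{c_0}{2\rho}\Big)\|v(s_1)\| .
\]
The argument thus repeats in the next window. Summing the geometric series, the total change of $w$ is $O(\rho\cdot\sqrt\rho\,\tau V)=O(V/\sqrt\rho)$. The same bound holds for $k$ while $V\le d/\sqrt\rho$. For large $\rho_0$ this improves the provisional bounds, and the claim follows.

\emph{Step 4: some solution reaches $|k|=2d$ while $V\le3v_*$.} Suppose that none does. Multiply the vector field by a Lipschitz function of $\|v\|$ with values in $[0,1]$, equal to $1$ up to $5v_*/2$ and to $0$ from $3v_*$ on. The new trajectories traverse initial segments of the true ones, on which $V<3v_*$ and hence $|k|<2d$. Let $\mathcal F_t(u,\chi_0)=(v,\chi)$ be their position at time $t$.

For $\|u\|=\eta$, Step 3 shows that $v$ never vanishes, and that $\|v\|\ge5v_*/4$ at a sufficiently large time $T$ common to all these solutions. Also, $|\chi-\chi_0|$ is bounded uniformly on $[0,T]$. Let $\mathcal D=\{\|u\|\le\eta\}\times[-L,L]$, with $L$ larger than this bound. The homotopy $\mathcal F_t$ starts at the identity and has no zero on $\partial\mathcal D$. So $\mathcal F_T$ has Brouwer degree one at the origin.

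Choose a vector $u_*$ of mean zero whose entries are $\pm v_*$, except for one zero if $|A|$ is odd. The segment from the origin to $(u_*,0)$ misses $\mathcal F_T(\partial\mathcal D)$. Hence some true solution reaches $v=u_*$, $\chi=0$, with $|k|<2d$ and $V<3v_*$ up to that time.

Since $dv/ds=O_\rho(\sqrt d)$ and $\eta\le v_*/2$, this takes a slow time longer than $10d$. At the end $Q\ge20d/3$, so $Q\ge6d$ during the last $10d$ of slow time. In that period Eq.~\eqref{eq:chi} gives $\dot\chi>0$ at $\chi=\pi/4$ and $\dot\chi<0$ at $\chi=-\pi/4$. The interval $[-\pi/4,\pi/4]$ cannot be entered, so $\chi$ lay in it during the whole period. Then $dk/ds\ge1/2$ by Eq.~\eqref{eq:k}, and $k$ increased by at least $5d$. This contradicts $|k|<2d$. Step 2 now completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Normalize the network. By reflection we may assume that the smaller population has the higher frequency. Here $p=0$, and we take $\Lambda=1$ and $\rho_0=\rho$.

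Start from a blank state with each population in phase and $\chi=\chi_0$. Then $x,v,w$ stay zero, $Y=-e^{-s}$, and
\[
\dot\chi=d-k\sin\chi,\qquad dk/ds=\cos\chi-k .
\]
While $|k|\le d/2$, Eq.~\eqref{eq:H} holds with $V=0$. So for small $\epsilon$ we have $|k|<d/2$ up to the slow time $s_0=\ln(1/d)$, uniformly in $\chi_0$. At that time reset $v=u$ and $x|_A=-\rho u\sin\chi$. Use these states in place of Eq.~\eqref{eq:family}.

The preceding proof applies to them, for the following reasons. The initial value $|Y|=d$ contributes $O(dX)$ to Eq.~\eqref{eq:x}, which is already included in $R$. In Step 3, the provisional bound on $k$ and the condition $\epsilon\le\tau\eta d^2$ served only to control terms with a factor $p$, so neither is needed. In Step 4, the initial map differs from the identity by a bounded shift of $\chi$, so it still has degree one for large $L$.

Thus, at a fixed small $\epsilon$, we obtain merging solutions for arbitrarily small $\eta$. Follow them backwards to time zero. By continuity of the flow, their initial states approach the blank states as $\eta\to0$. By Lemma \ref{lem:lock}, the basin of the locked state is open, and the locked phases differ by at most $2d$.
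\end{proof}

\section{Self-Development}
\label{sec:self}

Proposition \ref{prop:merge} is scale invariant. A block of oscillators with neighboring frequencies has a frequency spread proportional to its size, and so is the force that holds it together. One value of $\alpha$ therefore works at every scale. The input has to create the smallest clusters, trigger each merger, and keep different mergers from interfering.

It is convenient to prescribe the phases and compute the input. A \emph{path} is a continuous, piecewise $C^1$ choice of the phases for $t\ge0$. Its couplings are given by Eq.~\eqref{eq:memory}, and its input is then defined by Eq.~\eqref{eq:phase}. Every path is thus a solution of a blank network. We also allow the factor $1/N$ to be replaced by weights $\mu_j$ with $\sum\mu_j\le1$. Adding a common function of time to the phases of a group leaves its internal couplings unchanged.

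\begin{lemma}\label{lem:decouple}
Let two disjoint groups follow arbitrary paths, and let $0<\eta\le1$ and $\epsilon\le\eta^4$. There is a continuous, piecewise linear $\vartheta(t)$ with $|\dot\vartheta|\le\eta$ such that, when $\vartheta$ is added to the phases of the first group, the root mean square of the couplings between the groups is at most $5\alpha\eta$ at all times.
\end{lemma}

\begin{proof}
Divide time into windows of length $L=\eta^{-3}$. For each pair, Plancherel's theorem gives
\[
\int_{\mathbb R}\Big|\int_{\rm window}e^{i(\phi_i-\phi_j+\nu t)}dt\Big|^2d\nu=2\pi L .
\]
Hence, for some $\nu\in[-\eta,\eta]$, the root mean square over pairs of the inner integral is at most $\sqrt\pi\,\eta L$. Give $\vartheta$ this slope on the window. Within a window, the exponential weight in Eq.~\eqref{eq:memory} varies by a relative amount at most $\epsilon L\le\eta$. Summing over the complete windows and the last partial one gives the bound
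\[
\frac{\alpha\epsilon L}{1-e^{-\epsilon L}}\Big(\sqrt\pi\,\eta+\frac{\epsilon L}2\Big)+\alpha\epsilon L\le5\alpha\eta .\qedhere
\]
\end{proof}

We will also \emph{splice} paths, in the manner of pseudo-orbits \cite{Conley}. Suppose that at time $t_0$ the phases and couplings of a path are within $\eta$ of those of an unforced solution $(\phi^*,K^*)$. Continue the path as
\[
\phi(t)=\phi^*(t)+[\phi(t_0)-\phi^*(t_0)]\max(0,1+t_0-t).
\]
For $\epsilon\le1$, its couplings stay within $(1+2\alpha)\eta$ of $K^*$. Its input after $t_0$ is therefore at most $(2+4\alpha)\eta$. No stability of $\phi^*$ is required.

\begin{proposition}\label{prop:cascade}
For every $\Gamma\ge1$ there is $C_\Gamma\ge4$ with the following property. Let $J$ be a compact interval of $g$-mass $m>0$ on which $0<g_0\le g\le\Gamma g_0$, and let $\alpha g_0\ge C_\Gamma$. Let $\delta>0$, and let $\epsilon$ and $\kappa$ be sufficiently small. From any initial phases, some input of amplitude at most $\delta$ brings a blank network to a state in which the oscillators with $\omega_i\in J$ lie in an arc of length $D_0=2|J|/(\alpha m)$ and have mutual couplings at least $\alpha\cos D_0$.
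\end{proposition}

\begin{proof}
Take an integer $\rho_0$ and a number $d_0$ from Proposition \ref{prop:merge}, with $\Lambda=4\Gamma$. Put $n_0=2(\rho_0+1)$, $\theta=1/(\alpha g_0)$ and $C_\Gamma=\max(4,1/d_0)$. Note that $D_0\le2\theta\le1/2$.

Cut $J$ into $P$ cells of mass $\mu=m/P$, with $P$ so large that $\delta_0:=n_0\mu/g_0\le\delta/10$. Represent each cell by one oscillator of weight $\mu$, whose frequency $\nu_\ell$ is the left endpoint of the cell. Then
\begin{equation}\label{eq:spacing}
\mu/(\Gamma g_0)\le\nu_{\ell+1}-\nu_\ell\le\mu/g_0 .
\end{equation}
Normalizing a block of $n$ consecutive cells divides frequencies by $\alpha\mu n$. The normalized spread is at most $\theta$. By Lemma \ref{lem:lock}, every block has a locked state with $\|\psi\|\le2\theta$.

We prove the following by induction on $n$: \emph{for every block, every $\eta>0$ and all sufficiently small $\epsilon$, the isolated block has a path with input at most $\delta_0+\eta$ whose phases eventually coincide with its locked motion, up to constant rotation.}

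If $n\le n_0$, use the locked motion from the start. Its input is $e^{-\epsilon t}(\Omega-\nu_\ell)$, which is at most $\delta_0$ in size.

If $n>n_0$, let $A$ consist of the last $\lfloor n/(\rho_0+1)\rfloor$ cells and $B$ of the rest. Then $|A|\ge2$ and $\rho_0\le\rho\le2\rho_0$. The mean indices of $A$ and $B$ differ by $n/2$. So by Eq.~\eqref{eq:spacing}, the normalized frequency difference satisfies
\[
\theta/(2\Gamma)\le d\le\theta/2 .
\]
In particular $d\le d_0$ and $\|\psi\|\le\Lambda d$, so Proposition \ref{prop:merge} applies.

Run the paths for $A$ and $B$ together, using Lemma \ref{lem:decouple}. Since $P$ is fixed, every coupling between the groups can be made as small as we wish. Once both groups follow their locked motions, hold $\vartheta$ constant. Their relative phase now turns at a constant nonzero speed. By Eq.~\eqref{eq:memory}, the subsequent motion adds to the couplings between them only a term that tends to zero with $\epsilon$, uniformly in time. The internal couplings converge to their locked values.

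By waiting for the right relative phase, we thus come as close as we wish to the split state in Proposition \ref{prop:merge}, up to a common rotation. Splice onto the merging solution. When that solution is close to the locked state of $A\cup B$, splice onto the locked motion. Each of these operations adds an input that can be made arbitrarily small for small $\epsilon$. This completes the induction.

Apply the result to the block of all $P$ cells. Cover the rest of the line, except for a mass $\delta/(20\alpha)$, by finitely many further cells of length at most $\delta/10$. Represent each by a freely rotating oscillator weighted by its mass, and adjoin these one at a time by Lemma \ref{lem:decouple}. For small $\epsilon$ we obtain a path for all the cells with input at most $\delta/5$.

We now return to the $N$ oscillators. Those outside the cells receive no input. During a time $t_0=2\pi/\delta$, move each of the others to the initial phase of its cell, at a constant frequency within $\delta/2$ of $\omega_i$. This needs an input of at most $\delta/2+\alpha\epsilon t_0$. From then on, let it follow the path of its cell, delayed by $t_0$. Its input differs from that of its cell by at most
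\[
\delta/10+\delta/20+C\alpha\kappa+\alpha\epsilon t_0,
\]
where $C$ depends only on the number of cells. The four terms account for the frequency mismatch, the oscillators outside the cells, the errors in the masses, and the couplings learned before $t_0$. The total input is below $\delta$ for small $\epsilon$ and $\kappa$.

Eventually the phases in $J$ have the locked profile. Its diameter is at most $\pi|J|/(2\alpha m)<D_0$, and the couplings converge to $\alpha$ times the cosines of its phase differences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The initial phases are arbitrary, so by the flip symmetry we may take all $\xi_i=1$. Let $D=\arccos(1-\zeta)$. Choose $J$ with $m>1-\zeta$ and $2(1-m)/m<\frac12\sin D\cos D$. Choose $\alpha_0$ so that Proposition \ref{prop:cascade} applies to $J$ and $|J|/(\alpha_0m)<\frac12\sin D\cos D$. Then $D_0<D$.

Switch off the input when the state in Proposition \ref{prop:cascade} is reached. Let $m_N$ be the fraction of oscillators in $J$. The others exert a force of at most $\alpha(1-m_N)$ on each of them. We regard this force as a time-dependent change of frequency. For small $\kappa$ we have $m_N>1-\zeta$, and the normalized spread is at most
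\[
\frac{|J|+2\alpha(1-m_N)}{\alpha m_N}<\sin D\cos D .
\]
The persistence statement of Lemma \ref{lem:lock}, with $k_0=\cos D$, gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Equation \eqref{eq:nogo}, proved in Sec.~\ref{sec:weak}, gives $S(\alpha)=0$ for $\alpha<K_c/4$. Next choose $J$ on which $g\ge\frac12\sup g$. Proposition \ref{prop:cascade} with $\Gamma=2$ gives $S(\alpha)\ge m^2\cos^2(1/2)$ for $\alpha\ge\pi C_2K_c$. It remains to show that
\[
S(\alpha')\ge(\alpha/\alpha')^2S(\alpha)\qquad\text{for }\alpha'>\alpha .
\]

Take a path at enhancement $\alpha$ with input at most $\delta\le1$. Enlarge the network to $N'=\lceil N\alpha'/\alpha\rceil$ oscillators, placing the new frequencies at equally spaced quantiles of $g$. The value of $\kappa$ for the enlarged network tends to zero with the original one. Let the old oscillators follow the same path at enhancement $\alpha'$. Their mutual forces change by at most $\alpha/N$.

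Let each new oscillator rotate freely, with the correction that Lemma \ref{lem:decouple} supplies for $\eta=\delta$ against the old group. The old group then exerts a force of at most $5\alpha'\delta$ on it. Now apply Lemma \ref{lem:bessel} to the set of new oscillators, with $q=\delta$. Their force on any oscillator is at most $\alpha'\sqrt{\mathcal B}$. So for small $\epsilon$ and $\kappa$, the enlarged path has input at most a constant times $\sqrt\delta$. Its normalized mean square coupling is at least $(N/N')^2$ times the original one. Taking the limits in Eq.~\eqref{eq:S} proves the inequality. The theorem follows with $\alpha_*=\inf\{\alpha:S(\alpha)>0\}$ and $C_*=\pi C_2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have asked whether slow learning protects a blank Hebbian network against becoming wired, and found that the answer depends on the enhancement factor. For $\alpha<K_c/4$, the prediction of Niyogi and English holds in large networks for all times and all initial phases, and it survives weak inputs. Above a critical value of order $K_c$, designed inputs of vanishing amplitude can produce macroscopic wiring. For a positive frequency density and still larger $\alpha$, they can store any binary pattern permanently in almost the whole network. Estimates based on pairs of oscillators, or on one mean coupling between clusters, miss this effect because it relies on the internal deformation of a cluster.

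Two questions remain open. The first is the value of $\alpha_*/K_c$. Our constant $C_*$ is not optimized, and we do not claim that the value $\alpha\approx6K_c$ simulated in Ref.~\cite{NE} lies above the threshold. The second is whether, for a smooth frequency density and large $\alpha$, the cascade also runs from typical initial phases without any input. Theorem \ref{thm:free} shows that a single stage of it can run unforced. Theorem \ref{thm:main} shows that no obstruction to the full cascade can withstand inputs of a fixed small amplitude as $\epsilon\to0$.

\begin{thebibliography}{99}

\bibitem{Hebb} D. O. Hebb, \emph{The Organization of Behavior} (Wiley, New York, 1949).

\bibitem{Tass} P. A. Tass and M. Majtanik, Biol. Cybern. {\bf 94}, 58 (2006).

\bibitem{Seliger} P. Seliger, S. C. Young, and L. S. Tsimring, Phys. Rev. E {\bf 65}, 041906 (2002).

\bibitem{Kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).

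\bibitem{NE} R. K. Niyogi and L. Q. English, Phys. Rev. E {\bf 80}, 066213 (2009).

\bibitem{HaNohPark} S.-Y. Ha, S. E. Noh, and J. Park, SIAM J. Appl. Dyn. Syst. {\bf 15}, 162 (2016).

\bibitem{Gushchin} A. Gushchin, E. Mallada, and A. Tang, arXiv:1602.07012 (2016).

\bibitem{Bronski} J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller, and S. Wolbert, arXiv:1611.09941 (2016).

\bibitem{Berner} R. Berner, J. Fialkowski, D. Kasatkin, V. Nekorkin, S. Yanchuk, and E. Sch\"oll, Chaos {\bf 29}, 103134 (2019).

\bibitem{Feketa} P. Feketa, A. Schaum, and T. Meurer, IEEE Trans. Autom. Control {\bf 66}, 3084 (2021).

\bibitem{Cestnik} R. Cestnik and E. A. Martens, arXiv:2407.03433 (2024).

\bibitem{Fialkowski} J. Fialkowski, S. Yanchuk, I. M. Sokolov, E. Sch\"oll, G. A. Gottwald, and R. Berner, Phys. Rev. Lett. {\bf 130}, 067402 (2023).

\bibitem{HaRyoo} S.-Y. Ha and S. W. Ryoo, arXiv:2004.05252 (2020).

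\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index} (American Mathematical Society, Providence, 1978).

\end{thebibliography}
\end{document}
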